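# On Smoothed Learning of Convolutional Networks with Several Overlapping Filters

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the problem of learning a one-hidden-layer convolutional network under an unknown symmetric input distribution. Existing polynomial-time algorithms handle a single filter, and need either average pooling or a stride larger than half the filter length. The extension to several filters was left open by Du and Goel. We determine when it is possible for weights that are subject to a small Gaussian perturbation. For any fixed number $M$ of filters and any stride $s>M$, we learn both layers in polynomial time, whatever the overlap. When $M\ge2$, the input must be longer than the filters by a logarithmic factor. For $M\ge s$, we show that no polynomial-time algorithm exists, assuming local pseudorandom generators.

## 1 Introduction

Provable algorithms for neural networks usually assume Gaussian inputs. Convolutional networks are one of the few models for which much less is needed. Goel, Klivans and Meka (2018) learn one ReLU filter followed by average pooling under any well-conditioned distribution that is invariant under $x\mapsto -x$. Du and Goel (2018) also learn the output weights, provided the stride exceeds half the filter length. They name networks with several filters as the next problem to solve.

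Some assumption on the weights is needed for this problem: we show that two filters are hard to learn in the worst case, even without overlap. We therefore use smoothed analysis (Spielman and Teng 2004), in which arbitrary weights receive a small random perturbation. This model includes Gaussian weights as a special case.

In this paper we show that the smoothed problem has a sharp threshold. At each step, a layer with $M$ filters and stride $s$ reads $s$ new coordinates and writes $M$. For fixed $M$, the network is efficiently learnable exactly when $M<s$, that is, when the layer reduces dimension.

Both directions rest on one observation. The correlation between the label and the input reveals the product of the generating functions of the two layers. Below the threshold, this product determines the span of the filters stably. At or above it, the product has enough factorizations to hide a cryptographic key. Our contributions are the following:

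1. We bound the conditioning of this factorization for smoothed weights whenever $M<s$.
2. We derive a proper learner that tolerates label noise and runs in polynomial time for fixed $M$. For one filter, it covers every stride $s\ge2$.
3. We prove hardness for every $M\ge s$, including one filter with stride one. We also show that neither the smoothing nor the bound on $M$ can be dropped.

## 2 Related Work

Brutzkus and Globerson (2017) proved that fitting one non-overlapping filter is NP-hard in general, and that gradient descent succeeds for Gaussian inputs. Zhong, Song and Dhillon (2017) treat several non-overlapping filters. Awasthi, Tang and Vijayaraghavan (2021) treat smoothed fully connected networks. Both works assume Gaussian inputs.

For symmetric inputs, the closest results are those of Goel, Klivans and Meka (2018) and Du and Goel (2018), and Lemma 1 below is their observation. Their guarantees need no smoothing, but apply to one filter. Ge et al. (2019) learn two-layer networks from symmetric inputs when there are at least as many outputs as hidden units. Our networks have a single output.

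Our algorithm adapts the subspace method for blind channel identification (Moulines et al. 1995; Abed-Meraim, Loubaton and Moulines 1997), with a regularized inverse in the style of Capon (1969). Exact identifiability up to a constant matrix is classical in that literature. What we add is a polynomial bound on the conditioning around arbitrary weights. Its proof uses the $\bar\partial$ technique familiar from the corona problem (Hörmander 1967).

Finally, Daniely and Vardi (2020) proved hardness for networks with random weights, including convolutional ones, when the input distribution is chosen after the weights. Daniely, Srebro and Vardi (2023) proved hardness for smoothed fully connected networks. We follow Daniely and Vardi (2021) in encoding a local generator by neurons that test conjunctions. The new difficulty is that symmetric, well-conditioned inputs always reveal the linear part of the network, so this part must not depend on the key.

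## 3 A Primer on Convolutional Networks and Their Generating Functions

### 3.1 The learning model

We consider $M$ filters $w_1,\dots,w_M\in\mathbb R^r$ with stride $s$ and length $r=qs$, for an arbitrary integer $q\ge1$. There are $k$ patches, so the input dimension is $n=(k+q-1)s$. With $x_{[i]}=(x_{is},\dots,x_{is+r-1})$, the network is

$$
f_\theta(x)=\sum_{m=1}^M\sum_{i=0}^{k-1}a_{m,i}\,\varphi\big(\langle w_m,x_{[i]}\rangle\big),\qquad \theta=(a,W).
$$

Here $\varphi(u)=\max(u,\alpha u)$ for a fixed $\alpha\in[0,1)$. Inputs with several channels are covered by letting $s$ be the spatial stride times the number of channels.

A distribution of $(x,y)$ is *admissible* for $\theta$, with bound $B\ge1$, if $x$ and $-x$ have the same law and

$$
\tfrac12I\preceq\Sigma:=\mathbb E[xx^\top]\preceq2I,\qquad \|x\|\le B,\qquad |y|\le B,\qquad \mathbb E[y\mid x]=f_\theta(x).
$$

The weights are $\theta=\bar\theta+\rho g$, where $g$ is standard Gaussian and $0<\rho\le1$. The *center* $\bar\theta$ is arbitrary, subject to $\|\bar a_m\|,\|\bar w_m\|\le1$.

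**Definition 1 (Smoothed learner).** An algorithm is a smoothed learner if, for every center, there is a set $\mathcal G$ with $\Pr[\theta\in\mathcal G]\ge1-\delta$ such that the following holds. For every $\theta\in\mathcal G$ and every admissible distribution, the algorithm uses independent examples to return, with probability at least $1-\delta$, a hypothesis $h$ with $\mathbb E(h(x)-f_\theta(x))^2\le\varepsilon$.

The learner knows the architecture and $B,\rho,\varepsilon,\delta$. Its hypothesis may be any circuit. We call it *efficient* if, for $\delta=1/10$, it runs in time polynomial in $n,M,B,1/\rho$ and $1/\varepsilon$.

### 3.2 Generating functions and the first moment

Cut each filter into $q$ blocks of length $s$, and use them as the coefficients of a vector polynomial $w_m(z)$ of degree less than $q$. Let $W(z)$ be the $s\times M$ matrix with these columns. Let $a(z)$ be the column with entries $a_m(z)=\sum_ia_{m,i}z^i$. The product

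$$
P(z)=W(z)a(z)
$$

has $n$ scalar coefficients, and we identify it with a vector $P=P_\theta\in\mathbb R^n$. Then $\langle P,x\rangle=\sum_{m,i}a_{m,i}\langle w_m,x_{[i]}\rangle$.

**Lemma 1 (First moment).** *For every admissible distribution, $\mathbb E[yx]=\frac{1+\alpha}2\Sigma P$.*

Indeed, $f_\theta(x)-\frac{1+\alpha}2\langle P,x\rangle$ is an even function of $x$, so its product with $x$ has mean zero.

The norm of a polynomial is the Euclidean norm of its coefficients, which equals its $L^2$ norm on the unit circle. Multiplication by a polynomial is a block Toeplitz operator, whose norm is at most the supremum of its generating function (Gray 2006; see Araujo et al. 2021 for stacked channels). For a row $u$ and a column $v$, Parseval's identity gives this bound in the form

$$
\|uv\|\le\max_{|z|=1}\|u(z)\|\,\|v\|\le\sqrt{1+\deg u}\;\|u\|\,\|v\|.\tag{1}
$$

## 4 Bound on the Conditioning of Smoothed Convolutional Layers

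In this section and the next we assume $M<s$. Put $L=(M+1)(q-1)+1$, so that $L\le n$. Let $\tilde W(z)=z^{q-1}W(1/z)$.

**Definition 2 (Regular weights).** For $0<\gamma\le1/n$, we say that $\theta$ is $\gamma$-regular if $\|\theta\|\le1/\gamma$ and:

- **(R1)** $\sigma_{\min}(W(z))\ge\gamma$ and $\sigma_{\min}(\tilde W(z))\ge\gamma$ for all $|z|\le1$;
- **(R2)** $\|ua\|\ge\gamma\|u\|$ for every real $1\times M$ polynomial $u$ of degree less than $L$.

**Theorem 1 (Regularity of smoothed weights).** *There are absolute constants $c_0,c_1$ such that the following holds. Suppose that $M<s$, and that either $M=1$ or*

$$
k\ge c_0M^2q\log\frac n{\rho\delta}.\tag{2}
$$

*Then, for every center, $\theta$ is $\gamma$-regular with probability at least $1-\delta$, where $\gamma=(\rho\delta/n)^{c_1}$.*

Some lower bound on $k$ is to be expected, since $k=1$ gives an arbitrary fully connected layer.

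Let $\mathcal U$ be the space of real $1\times s$ polynomials of degree at most $M(q-1)$. Let $V\subset\mathbb R^r$ be the real span of the filters. The next theorem says that the rows which annihilate $W$ determine $V$ stably.

**Theorem 2 (Bound on the distance to the span of the filters).** *If $\theta$ is $\gamma$-regular, then every $v\in\mathbb R^r$, viewed as a vector polynomial, satisfies*

$$
\operatorname{dist}(v,V)\le\gamma^{-O(M)}\Delta(v),\qquad
\Delta(v):=\max\{\|uv\|:u\in\mathcal U,\ uW=0,\ \|u\|\le1\}.
$$

The exponent does not depend on $q$. This is what allows arbitrary overlap.

## 5 Computation and Analysis of the Learner

For a vector polynomial $v$, let $T_v$ be the block Toeplitz matrix of the map $u\mapsto uv$ on $\mathcal U$. By (R2), a row that nearly annihilates $P$ also nearly annihilates $W$. The algorithm therefore looks for the vectors $v$ that all such rows nearly annihilate.

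**Algorithm 1** (parameters $\gamma,\eta,\eta'$).

1. Compute $\hat P$ from Lemma 1, using empirical moments.
2. Form $A=T_{\hat P}^\top T_{\hat P}+\eta^2I$ and the quadratic form $Q(v)=\|T_vA^{-1/2}\|_F^2$ on $\mathbb R^r$.
3. Let $\hat V$ be spanned by eigenvectors for the $M$ smallest eigenvalues of $Q$.
4. Take an $\eta'$-net of the ball of radius $1/\gamma$ in $\hat V$. For each $M$-tuple of filters in the net, minimize the squared loss on a fresh sample over $\|a\|\le1/\gamma$.
5. Return the network with the smallest empirical loss.

**Theorem 3 (Learning below the threshold).** *Under the assumptions of Theorem 1, Algorithm 1 with suitable parameters is a smoothed learner. With $Z=nB/(\rho\varepsilon\delta)$, it uses $Z^{O(M)}$ examples and time $Z^{O(M^2)}$.*

The following table compares the guarantees for symmetric inputs.

| | Filters | Output weights | Stride | Weights |
|---|---|---|---|---|
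| Goel, Klivans and Meka | 1 | average pooling | any | arbitrary |
| Du and Goel | 1 | unknown | $s>r/2$ | arbitrary |
| Theorem 3 | any fixed $M$ | unknown | $s>M$ | smoothed |

## 6 Hardness at and above the Threshold

We use the standard assumption that local pseudorandom generators with polynomial stretch exist (Goldreich 2000; Applebaum 2013; Daniely and Vardi 2021), with security against circuits.

**Assumption 1.** For every constant $c>1$ there are a constant $t$ and maps $G:\{0,1\}^d\to\{0,1\}^{\lceil d^c\rceil}$ in which each output bit depends on $t$ input bits. No polynomial-size circuit family distinguishes $G(b)$, for uniform $b$, from a uniform string with advantage $1/3$ for all large $d$.

**Theorem 4 (Hardness).** *Under Assumption 1, there is no efficient smoothed learner in any of the following cases, even if (2) holds and the center is known:*

1. *$M=s=1$;*
2. *any fixed $M$ and $s$ with $M\ge\max(s,2)$;*
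3. *unbounded $M$, with $s=M+1$ and $q=1$.*

*Moreover, without smoothing, there is no polynomial-time learner for $M=2$, $q=1$ and unbounded $s$.*

In the first case, the center is simply a box filter followed by average pooling. The two generating functions then share their roots, and the perturbation splits each shared root into two. The first moment does not reveal which of the two belongs to the filter.

Theorems 3 and 4 together give the threshold.

**Theorem 5 (Main Result: threshold for smoothed learning).** *Fix $M,s\ge1$, and consider all filter lengths $qs$ and all input lengths satisfying (2). If $M<s$, an efficient smoothed learner exists. If $M\ge s$, none exists under Assumption 1.*

## 7 Conclusion

We have shown that a smoothed convolutional layer with a fixed number of filters is efficiently learnable under all admissible distributions exactly when it reduces dimension. The amount of overlap plays no role in this criterion.

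The lower bounds use the full strength of Definition 1. The distribution is chosen after the weights, the labels are noisy, and $\rho$ and $\varepsilon$ are inverse polynomials. We do not know whether hardness persists when the distribution is fixed before the perturbation. We have also treated only one spatial dimension, as Du and Goel do, and the threshold for images remains open.

# Supplementary Material

## A Notations

- $p=M(k+r)$ is the number of parameters.
- $e_0,e_1,\dots$ are the standard basis vectors, and $\mathbf 1$ is the all-ones vector.
- $X^*$ is the conjugate transpose of $X$, and $\bar\partial=\partial/\partial\bar z$.
- In Section B.4, $\operatorname{poly}(d)$ denotes a polynomial bound that does not depend on parameters chosen later. All estimates there are uniform in the key $b$.

## B Main Proofs

### B.1 Proof of Theorem 1 – Regularity of smoothed weights

Since $M<s\le n$, we have $\mathbb E\|\theta\|^2\le2M+p\le4n^2$. Hence $\|\theta\|\le H:=4n/\sqrt\delta$, except with probability $\delta/4$. Below we bound the probability that this norm bound holds and a condition fails. We take $c_1$ large enough for every smallness requirement on $\gamma$.

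**Condition (R1).** Fix $\zeta$ in the closed unit disc and a column $m$, and condition on the other columns. Since $s-(M-1)\ge2$, there is a complex $2\times s$ matrix $U$ with orthonormal rows that annihilates the other columns of $W(\zeta)$. The distance from $w_m(\zeta)$ to their span is at least $\|Uw_m(\zeta)\|$. We claim that, for $\tau>0$,

$$
\Pr[\|Uw_m(\zeta)\|\le\tau]=O(\tau^2/\rho^2),\tag{3}
$$

and that, if $q\ge2$,

$$
\Pr[\|Uw_m(\zeta)\|\le\tau]=O\big(\tau^4/(\rho|\operatorname{Im}\zeta|)^4\big).\tag{4}
$$

For (3), we use only the noise in the constant coefficient. As a real map from $\mathbb R^s$ to $\mathbb R^4$, $U$ has Gram matrix $\operatorname{Re}(U^*U)$. This matrix has trace $2$, rank at most $4$ and norm at most $1$. Its second eigenvalue is therefore at least $1/3$, which gives (3).

For (4), we use the first two coefficients. If $g_0,g_1$ are independent standard Gaussians, the real covariance matrix of $g_0+\zeta g_1$ has determinant $(\operatorname{Im}\zeta)^2$ and trace at most $2$. Thus the real covariance of $Uw_m(\zeta)$ is at least $\frac12\rho^2(\operatorname{Im}\zeta)^2I_4$, which gives (4).

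On the disc, $\|W'(z)\|\le\Lambda:=n^2H$. Consider the points of the square grid of spacing $\gamma/\Lambda$ that lie in the disc. If $\sigma_{\min}(W(z))<\gamma$ somewhere, then $\sigma_{\min}(W(\zeta))<3\gamma$ at a grid point $\zeta$. Some column of $W(\zeta)$ is then within $\tau=3\gamma\sqrt M$ of the span of the others.

Let $h=\gamma^{2/5}$. We apply (3) to the $O(h\Lambda^2/\gamma^2)$ grid points with $|\operatorname{Im}\zeta|\le h$, and (4) to the remaining $O(\Lambda^2/\gamma^2)$ points. The total probability is

$$
O\!\left(\frac{M^2\Lambda^2h}{\rho^2}+\frac{M^3\Lambda^2\gamma^2}{\rho^4h^4}\right)
=O\big(M^3\Lambda^2\rho^{-4}\gamma^{2/5}\big)\le\frac\delta4 .
$$

If $q=1$, then $W$ is constant and (3) at one point suffices. The same argument applies to $\tilde W$.

**Condition (R2) for $M=1$.** For each $z$ on the circle, the noise in the constant coefficient gives $\Pr[|a(z)|\le2\gamma]\le2\gamma/\rho$. By Markov's inequality, the set where $|a|\le2\gamma$ has normalized measure at most $1/(2n)$, except with probability $4n\gamma/\rho\le\delta/4$. Since $|u(z)|^2\le n\|u\|^2$, at least half of $\|u\|^2$ lies outside this set. Hence $\|ua\|^2\ge2\gamma^2\|u\|^2$.

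**Condition (R2) for $M\ge2$.** Suppose that $u$ violates (R2), and normalize it so that $\max_{|z|=1}\|u(z)\|=1$. Then $\|ua\|<\gamma$, so $|u(z)a(z)|\le\sqrt{2n}\,\gamma$ on the circle.

Let $\omega_0$ be a $k$-th root of unity nearest to a maximizer of $\|u(z)\|$, and put $F(x)=u(\omega_0e^{\mathrm ix/L})$ for real $x$. By Bernstein's inequality, $F$ and all its derivatives have norm at most $1$. Also, $\|F\|=1$ at some point with $|x|\le\pi L/k\le1/4$. Hence $\|F\|\ge1/2$ on $[0,1/4]$.

Let $J=\lceil\log_2(1/\gamma)\rceil+1$, so that $1/J!\le\gamma$. Take the Taylor polynomial of $F$ at $0$ of degree $J-1$, and round each derivative to a fixed $\gamma$-net of the unit ball of $\mathbb C^M$. The result $\hat F$ is within $4\gamma$ of $F$ on $[0,1/4]$. There are at most $k(3/\gamma)^{2MJ}$ possible pairs $(\omega_0,\hat F)$.

At every point $x_l=2\pi lL/k$ in $[0,1/4]$, with $\omega_l=\omega_0e^{2\pi\mathrm il/k}$, we obtain

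$$
\|\hat F(x_l)\|\ge\tfrac14,\qquad|\hat F(x_l)a(\omega_l)|\le6\gamma\sqrt n\,H.\tag{5}
$$

Now fix a pair $(\omega_0,\hat F)$. There are at least $k/(8\pi L)$ points $\omega_l$. At least $k/(60L)$ of them lie strictly on the same side of the real axis. At these points, the noise terms of $a(\omega_l)$ are independent circular Gaussian vectors with variance $k\rho^2$ per coordinate. Each instance of (5) therefore has probability at most $576\gamma^2nH^2/\rho^2\le\gamma$.

By a union bound, the failure probability is at most

$$
k(3/\gamma)^{2MJ}\gamma^{k/(60L)}\le\gamma^{k/(60L)-4MJ-1}.
$$

This is at most $\gamma\le\delta/4$ when $k\ge60L(4MJ+2)$, which follows from (2) for large $c_0$. Adding the four failure probabilities proves the theorem. ∎

### B.2 Proof of Theorem 2 – Distance to the span of the filters

Write $\Delta=\Delta(v)$. On the closed disc, $\|W(z)\|\le\gamma^{-2}$ and $\|W'(z)\|\le\gamma^{-3}$.

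For a set $I$ of $M+1$ rows, expansion along the last column gives $\det[W\ v]_I=u_Iv$. The nonzero entries of $u_I$ are signed $M\times M$ minors of $W$. Thus $u_I\in\mathcal U$, $u_IW=0$ and $\|u_I\|\le\gamma^{-O(M)}$. The polynomial $\det[W\ v]_I$ has degree less than $n$ and norm at most $\gamma^{-O(M)}\Delta$. It is therefore bounded by $\gamma^{-O(M)}\Delta$ throughout the disc.

By (R1), we can define on the closed disc the smooth functions

$$
\lambda=(W^*W)^{-1}W^*v,\qquad E=v-W\lambda .
$$

The Gram formula for the distance to a subspace and the Cauchy–Binet formula give

$$
\|E(z)\|^2=\frac{\sum_I|\det[W\ v]_I(z)|^2}{\det(W(z)^*W(z))}\le\gamma^{-O(M)}\Delta^2 .
$$

We apply $\bar\partial$ to the identity $W^*(v-W\lambda)=0$. Since $v$ and $W$ are holomorphic,

$$
\bar\partial\lambda=(W^*W)^{-1}(W')^*E .
$$

Hence $\|\bar\partial\lambda\|\le\kappa$ on the disc, for some $\kappa\le\gamma^{-O(M)}\Delta$.

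Let $\lambda_j$ be the Fourier coefficients of $\lambda$ on the circle. For $j\ge1$, Green's formula gives

$$
\lambda_{-j}=\frac1{2\pi\mathrm i}\oint\lambda(z)z^{j-1}\,dz=\frac1\pi\iint_{|z|\le1}z^{j-1}\,\bar\partial\lambda\;dA,
$$

so $\|\lambda_{-j}\|\le2\kappa/(j+1)$.

We repeat the argument with $\tilde W$ and $\tilde v(z)=z^{q-1}v(1/z)$. Their minors are the reversals of the previous ones and have the same norms. On the circle, the corresponding least-squares solution is $\lambda(1/z)$. This gives $\|\lambda_j\|\le2\kappa/(j+1)$ for $j\ge1$.

By Parseval's identity, $\|\lambda-\lambda_0\|_{L^2}\le3\kappa$. Consequently

$$
\|v-W\lambda_0\|\le\|E\|_{L^2}+3\gamma^{-2}\kappa\le\gamma^{-O(M)}\Delta .
$$

Since $v$ and $W$ have real coefficients, replacing $\lambda_0$ by its real part does not increase the left side. ∎

### B.3 Proof of Theorem 3 – Learning below the threshold

Let $\mathcal G$ be the set of $\gamma$-regular weights, with $\gamma$ from Theorem 1, and fix $\theta\in\mathcal G$.

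With $S$ examples, the empirical versions of $\Sigma$ and $\mathbb E[yx]$ have mean squared error at most $B^4/S$. Since $\Sigma\succeq I/2$, a sample of size $\operatorname{poly}(nB/(\eta\delta))$ gives $\|\hat P-P\|\le\eta/\sqrt n$ with probability $1-\delta/2$. By (1), $\|T_{\hat P}-T_P\|\le\eta$. We write $\|u\|_A^2=\|u\hat P\|^2+\eta^2\|u\|^2$.

**The form $Q$ is small on $V$.** By (R1), $\dim V=M$, and every unit vector $v=Wc$ in $V$ has $\|c\|\le1/\gamma$. For $u\in\mathcal U$, the row $uW$ has degree less than $L$. So (R2) gives

$$
\|uv\|\le\gamma^{-1}\|uW\|\le\gamma^{-2}\|uP\|\le\sqrt2\,\gamma^{-2}\|u\|_A .
$$

As $\dim\mathcal U\le n^2$, we get $Q(v)\le2n^2\gamma^{-4}$. By the min–max principle, the same bound holds for every unit vector of $\hat V$.

**The space $\hat V$ is close to $V$.** If $uW=0$ and $\|u\|\le1$, then $uP=0$, so $\|u\|_A^2\le2\eta^2$. Therefore $\Delta(v)^2\le2\eta^2Q(v)$ for all $v$. By Theorem 2, every unit vector of $\hat V$ is within $\gamma^{-O(M)}\eta$ of $V$. The two spaces have the same dimension, so the same holds with their roles exchanged.

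Choose $\eta=\gamma^{cM}\eta'$ for a large constant $c$. The net then contains filters $w'_m$ with $\|w'_m-w_m\|\le2\eta'$.

**The final fit.** Each input coordinate lies in at most $q$ patches, and $\varphi$ is 1-Lipschitz. Hence

$$
|f_{(a,W')}(x)-f_{(a,W)}(x)|\le2\eta'\sqrt{Mq}\,B/\gamma .
$$

We choose $\eta'$ so that the right side equals $\sqrt\varepsilon/2$.

The networks considered have at most $2n^2$ bounded parameters. Their squared loss is bounded, and Lipschitz in these parameters, with constants $\operatorname{poly}(B/\gamma)$. By Hoeffding's inequality and a net of the parameter set, $\operatorname{poly}(B/(\gamma\varepsilon\delta))$ examples estimate all their losses within $\varepsilon/4$, with probability $1-\delta/2$.

We solve each convex problem in step 4 to accuracy $\varepsilon/4$. Since $\mathbb E(y-h)^2=\mathbb E(y-f_\theta)^2+\mathbb E(f_\theta-h)^2$, the output has error at most $\varepsilon$. A grid in $\hat V$ gives $Z^{O(M^2)}$ tuples, and $1/\eta=Z^{O(M)}$. This proves the stated bounds. ∎

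### B.4 Proof of Theorem 4 – Hardness

We first describe the weights that the reduction needs. We then give the reduction, and finally construct such weights in each case.

**Definition 3 (Hiding family).** For each large $d$, a hiding family specifies an architecture with $k=d^3q$ and $n,M\le\operatorname{poly}(d)$, a center $\bar\theta$, and inverse polynomials $\rho,\nu\le1$. It also specifies $C^1$ maps $\Phi_b$, for $b\in\{0,1\}^d$, on the ball $\mathcal B=\{\|\theta-\bar\theta\|\le\rho p\}$. Writing $\Phi_b(\theta)=(a^b,W^b)$, we require:

- **(H1)** $P_{\Phi_b(\theta)}=P_\theta$.
- **(H2)** All entries of $W^b$ and of $a_1^b$ are at least $\nu$, and $\|w^b_m\|,\|a^b_m\|\le2$.
- **(H3)** With probability $1-o(1)$ over $\theta=\bar\theta+\rho g$, there are vectors $\ell_{j,\beta}\in\mathbb R^r$, for $j\le d$ and $\beta\in\{0,1\}$, of norm at most $1/\nu$ and not depending on $b$, with the following property. The product $\langle\ell_{j,\beta},w^b_m\rangle$ is $0$ if $m=1$ and $b_j=\beta$, and is at least $1$ otherwise.
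- **(H4)** The map $\Psi_b(g)=(\Phi_b(\bar\theta+\rho g)-\bar\theta)/\rho$ satisfies $\|\Psi_b(g)-O_bg\|\le p^{-2}$ and $\|D\Psi_b(g)-O_b\|\le p^{-2}$ on $\{\|g\|\le p\}$, for some orthogonal matrix $O_b$.

**Lemma 2.** *Under (H4), if $\Pr[\theta\in\mathcal G]\ge9/10$, then $\Pr[\theta\in\mathcal B,\ \Phi_b(\theta)\in\mathcal G]\ge9/10-o(1)$ for every $b$.*

*Proof.* We have $\Pr[\|g\|>p]\le1/p$. On the ball $\|g\|\le p$, the map $\Psi_b$ is injective, because $\|D\Psi_b-O_b\|<1$. There it also satisfies $|\det D\Psi_b|\ge(1-p^{-2})^p$ and $\|\Psi_b(g)\|^2\le\|g\|^2+3/p$. By a change of variables, every measurable set $X$ satisfies

$$
\Pr[\|g\|\le p,\ \Psi_b(g)\in X]\le(1+O(1/p))\Pr[g\in X].
$$

We take $X=\{g:\bar\theta+\rho g\notin\mathcal G\}$. ∎

**Lemma 3.** *Under Assumption 1, the architectures of a hiding family have no efficient smoothed learner.*

*Proof.* Suppose that there is one. Set

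$$
\Lambda=\frac{9d}{\nu^4},\quad\mu=\frac1{2n\Lambda},\quad R=\lceil\sqrt n\rceil,\quad B=5MqR,\quad\varepsilon=\frac{(1-\alpha)^2\mu^2}{640}.
$$

With these parameters, the learner runs in time $T=\operatorname{poly}(d)$. We now choose a generator $G$ with $N\ge dT$ outputs and locality $t$, and take $d\ge2^t$.

By Lemma 2 and averaging, we can fix $\theta\in\mathcal B$ such that the vectors in (H3) exist and $\Phi_b(\theta)\in\mathcal G$ for a fraction $9/10-o(1)$ of the keys. Write $f=f_{\Phi_b(\theta)}$. By (H1), the vector $P=P_\theta$ is common to all keys, and

$$
\begin{aligned}
f(x)&=\alpha\langle P,x\rangle+(1-\alpha)\sum_{m,i}a^b_{m,i}\max\big(0,\langle w^b_m,x_{[i]}\rangle\big),\\
f(-x)&=f(x)-(1+\alpha)\langle P,x\rangle .
\end{aligned}\tag{6}
$$

*Encoding an output bit.* Assign to the patterns $\pi\in\{0,1\}^t$ distinct patches $i_\pi\in\{0,2q,4q,\dots\}$. Put

$$
c_\pi=\frac1{a^b_{1,i_\pi}\langle w^b_1,e_0\rangle}\in[1/4,\nu^{-2}].
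$$

Consider an output $o\le N$ of the generator, which reads the bits $j_1,\dots,j_t$. We define $x^o\in\mathbb R^n$ as follows. For each pattern $\pi$ on which this output equals $1$, fill the patch $i_\pi$ with

$$
c_\pi\Big(e_0-3\sum_{l=1}^t\ell_{j_l,\pi_l}\Big).
$$

Set all remaining coordinates to $-\Lambda$. A filled patch has norm at most $4d/\nu^3$, so $\|\mu x^o\|\le1/2$.

Any other patch meets at most one filled patch and contains a coordinate equal to $-\Lambda$. By (H2), its preactivations are at most $8d/\nu^3-\nu\Lambda<0$.

In a filled patch, (H3) shows that every preactivation is negative, unless $m=1$ and $(b_{j_1},\dots,b_{j_t})=\pi$. In that case it equals $1/a^b_{1,i_\pi}$. Thus

$$
f(\mu x^o)=\alpha\mu\langle P,x^o\rangle+(1-\alpha)\mu\,G(b)_o .\tag{7}
$$

Since all filter entries are positive, we also have $f(Re_i)=RP_i$.

*The distribution.* With probability $1/2$, take $x=\pm\mu x^o$. Otherwise take $x=\pm Re_i$. The sign and the indices $o$ and $i$ are uniform. This distribution is symmetric, and $\frac12I\preceq\Sigma\preceq2I$. As $|f(x)|\le4M\sqrt q\,R<B$, we can let $y\in\{-B,B\}$ have conditional mean $f(x)$. The resulting distribution is admissible.

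By (6) and (7), it can be sampled from $G(b)$, $P$, the vectors $\ell_{j,\beta}$ and the $2^t$ numbers $c_\pi$. Now round $P$, $\ell_{j,\beta}$, $c_\pi$ and the other real constants to precision $\xi$. The rounded inputs, with labels of conditional mean $f$, still form an admissible distribution. Since $f$ is $\operatorname{poly}(d)$-Lipschitz, the means computed from (6) and (7) are wrong by at most $\operatorname{poly}(d)\,\xi$. For a small enough inverse polynomial $\xi$, the law of $T$ simulated examples is within total variation $o(1)$ of the correct one.

*The distinguisher.* The circuit has the rounded $P$ and $\ell_{j,\beta}$ built in, and receives $Y\in\{0,1\}^N$. It tries all rounded values of $(c_\pi)$. There are polynomially many, because $t$ is constant.

For each value, it simulates the examples with $Y$ in place of $G(b)$, and runs the learner for $T$ steps to obtain $h$. It sets $\hat Y_o=1$ if

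$$
h(\mu x^o)-\alpha\mu\langle P,x^o\rangle>(1-\alpha)\mu/2,
$$

and $\hat Y_o=0$ otherwise. It accepts if some $\hat Y$ agrees with $Y$ in at least $0.9N$ positions.

Suppose that $Y=G(b)$. For the correct value of $(c_\pi)$, the learner succeeds with probability at least $0.81-o(1)$. The inputs $+\mu x^o$ have total mass $1/4$. By Markov's inequality, a successful $h$ is within $(1-\alpha)\mu/4$ of $f$ on at least $90\%$ of them, and the circuit accepts.

Suppose that $Y$ is uniform. Each $\hat Y$ is determined by $(c_\pi)$ and by a hypothesis of at most $T$ bits. By Hoeffding's inequality, the circuit accepts with probability at most $2^{T+1}d^{O(1)}e^{-0.32N}=o(1)$. This contradicts Assumption 1. ∎

It remains to construct the hiding families. In each one, all entries of the center are at least an inverse polynomial $\nu_0$, and we take $\rho\le\nu_0/(2p+2)$. Since (H4) gives $\|\Phi_b(\theta)-\bar\theta\|\le\rho(p+1)$, condition (H2) then holds for every $\nu\le\nu_0/2$. We choose $\nu$ last. In each case, $k=d^3q$ satisfies (2) for large $d$.

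**Case 1: $M=s=1$.** Let $q=2d+1$ and $K=d^3$, so that $k=Kq$. The center is

$$
\bar w(z)=\frac1{\sqrt q}\sum_{j<q}z^j,\qquad
\bar a(z)=\frac1{\sqrt k}\sum_{j<k}z^j=\frac{S(z)\bar w(z)}{\sqrt K},\qquad S(z)=\sum_{l<K}z^{ql}.
$$

Every $q$-th root of unity $\omega\ne1$ is a simple root of both polynomials. Moreover, $|\bar w'(\omega)|\ge\sqrt q/2$ and $\bar a'(\omega)=\sqrt K\,\bar w'(\omega)$. Both second derivatives are $O(k^{5/2})$ within distance $1/k$ of the circle.

Let $\theta=(a,w)$ range over the complex ball of radius $k^{-6}$ around $\bar\theta$. By Rouché's theorem, $w$ and $a$ each have exactly one root within $k^{-4}$ of $\omega$. We call these roots $\zeta_\omega$ and $\chi_\omega$, respectively. They are holomorphic functions of $\theta$.

Put $\omega_j=e^{2\pi\mathrm ij/q}$ and $\Omega_b=\{\omega_j,\omega_j^{-1}:b_j=1\}$. We exchange the roots selected by the key:

$$
\Phi_b(a,w)=(a/F_b,\ wF_b),\qquad
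F_b(z)=\prod_{\omega\in\Omega_b}\frac{(z-\chi_\omega)(1-\zeta_\omega)}{(z-\zeta_\omega)(1-\chi_\omega)} .
$$

Both components are polynomials within the degree bounds, and they are real when $\theta$ is real. Their product is $aw$, which is (H1).

We next verify (H4). The $k$ solutions of $z^k=-1$ are at distance at least $2/k$ from every $\omega$, so $F_b=1+o(1)$ at these points. Interpolation at these points and the discrete Parseval identity show that $\Phi_b$ is holomorphic and $\|\Phi_b(\theta)\|\le2\|\theta\|$. By Cauchy's estimates, $\|D^2\Phi_b\|\le\operatorname{poly}(d)$ on the ball of half the radius. Also $\Phi_b(\bar\theta)=\bar\theta$. So (H4) holds for a small enough inverse polynomial $\rho$, provided that $D\Phi_b(\bar\theta)$ is orthogonal.

To compute this derivative, take a direction $\dot\theta=(\dot a,\dot w)$. The roots move with velocities $\dot\zeta_\omega=-\dot w(\omega)/\bar w'(\omega)$ and $\dot\chi_\omega=-\dot a(\omega)/\bar a'(\omega)$. The factor of $F_b$ indexed by $\omega$ has derivative

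$$
(\dot\zeta_\omega-\dot\chi_\omega)\frac{1-z}{(z-\omega)(1-\omega)} .
$$

Let $E_\omega(z)=\sum_{j<q}\omega^{-j}z^j$. Comparing values at the $q$-th roots of unity shows that

$$
\frac{\bar w(z)(1-z)}{(z-\omega)(1-\omega)}=\frac{\bar w'(\omega)}q\,E_\omega(z).
$$

Define $n_\omega=(-SE_\omega/\sqrt K,\ E_\omega)$, and note that $SE_\omega=\sum_{j<k}\omega^{-j}z^j$. For the Hermitian inner product, the vectors $n_\omega$ are pairwise orthogonal, with

$$
\|n_\omega\|^2=2q,\qquad\langle\dot\theta,n_\omega\rangle=\dot w(\omega)-\dot a(\omega)/\sqrt K .
$$

Combining these identities gives

$$
D\Phi_b(\bar\theta)\,\dot\theta=\dot\theta-2\sum_{\omega\in\Omega_b}\frac{\langle\dot\theta,n_\omega\rangle}{\|n_\omega\|^2}\,n_\omega .
$$

This is a unitary reflection. It preserves real vectors, because $\Omega_b$ is closed under conjugation. This proves (H4).

For (H3), write $\zeta$ and $\chi$ for the two roots near $\omega_j$, and define

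$$
\langle\ell_{j,0},v\rangle=2\operatorname{Re}\frac{v(\zeta)}{\bar w'(\omega_j)(\zeta-\chi)},\qquad
\langle\ell_{j,1},v\rangle=2\operatorname{Re}\frac{v(\chi)}{\bar w'(\omega_j)(\chi-\zeta)} .
$$

The filter $w^b$ vanishes at $\zeta$ if $b_j=0$, and at $\chi$ if $b_j=1$. So $\langle\ell_{j,b_j},w^b\rangle=0$. The other functional takes the value

$$
2\operatorname{Re}\frac{w^b(\zeta)-w^b(\chi)}{\bar w'(\omega_j)(\zeta-\chi)}=2+o(1),
$$

because, for small $\rho$, we have $(w^b)'=\bar w'(\omega_j)+o(1)$ within distance $k^{-4}$ of $\omega_j$.

Finally, we bound the norms of these vectors. Condition on $w$. The noise in the constant coefficient of $a$ gives $|a(\zeta)|\ge\rho/d^2$ for all $j$, except with probability $O(1/d)$. Since $a(\chi)=0$ and $|a'|\le\operatorname{poly}(d)$ near $\omega_j$, we get $|\zeta-\chi|\ge\rho/\operatorname{poly}(d)$. Thus $\|\ell_{j,\beta}\|\le\operatorname{poly}(d)/\rho$, which proves (H3).

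**Case 2: $M\ge\max(s,2)$.** Let $q=d+M$. Define $\theta^\circ$ by $w_m^\circ=\frac12e_{m-1}$ for all $m$, $a_2^\circ(z)=\frac12z^{k-1}$, and $a_m^\circ=0$ for $m\ne2$.

Split the parameters as $\theta=(\theta',\theta'')$. The part $\theta'$ consists of $a_1,\dots,a_s$ and the coefficients of $z,\dots,z^{q-1}$ in $w_2$. It has $n$ coordinates. At $\theta^\circ$, the first group controls the coefficients of $1,\dots,z^{k-1}$ in $P$, and the second controls the remaining ones. Precisely, $\partial P/\partial\theta'$ is one half of a permutation matrix.

The map $\Theta(\theta)=(P_\theta,\theta'')$ is quadratic. Its derivative $D_0$ at $\theta^\circ$ satisfies $\|D_0^{-1}\|\le\operatorname{poly}(d)$. Hence $\|D_0^{-1}D\Theta-I\|\le1/2$ on a ball around $\theta^\circ$ of inverse polynomial radius $r_0\le1/4$. Take $\bar\theta=\theta^\circ+\nu_0\mathbf 1$, with $\nu_0$ and $\rho$ so small that $\mathcal B$ lies in the ball of radius $r_0/2$.

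Let $v_j=e_{M-1+j}$, and let $\tau$ be a small inverse polynomial. By the contraction principle, there is a unique point $\Phi_b(\theta)$ in the ball of radius $r_0$ that has the same $P$ as $\theta$, and the same $\theta''$ except that

$$
w_1^b=w_1+\tau\sum_jb_jv_j .
$$

This gives (H1). We have $\|\Phi_b(\theta)-\theta\|\le\operatorname{poly}(d)\,\tau$. Since $D\Phi_b(\theta)=D\Theta(\Phi_b(\theta))^{-1}D\Theta(\theta)$, we also have $\|D\Phi_b-I\|\le\operatorname{poly}(d)\,\tau$. So (H4) holds with $O_b=I$ when $\tau\le\rho/\operatorname{poly}(d)$.

The matrix with rows $w_1,\dots,w_M,v_1,\dots,v_d$ has least singular value at least $1/4$. Thus there is a vector $\ell=\ell_{j,\beta}$ of norm at most $4(M+1)/\tau$ with

$$
\langle\ell,w_1\rangle=\beta,\qquad
\langle\ell,v_i\rangle=\frac{1-2\beta}\tau\,\mathbb 1[i=j],\qquad
\langle\ell,w_m\rangle=\frac1\tau\quad(m\ge2).\tag{8}
$$

Then $\langle\ell,w_1^b\rangle=\mathbb 1[b_j\ne\beta]$. For $m\ge2$ and small $\tau$, we have $\langle\ell,w_m^b\rangle\ge1/\tau-\operatorname{poly}(d)\ge1$. This proves (H3).

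**Case 3: many filters.** Let $M=2d+1$, $s=M+1$ and $q=1$. Take $\bar w_m=\frac12e_{m-1}+\nu_0\mathbf 1$ and $\bar a_m=\nu_0\mathbf 1$, for a small inverse polynomial $\nu_0$. Define

$$
w_1^b=w_1+\tau\sum_jb_j(w_{2j}-w_{2j+1}),\qquad
a_{2j}^b=a_{2j}-\tau b_ja_1,\qquad
a_{2j+1}^b=a_{2j+1}+\tau b_ja_1,
$$

and leave the other parameters unchanged. The added terms cancel in $\sum_mw_ma_m$, which gives (H1). The map is linear and within $\operatorname{poly}(d)\,\tau$ of the identity, which gives (H4) for small $\tau$.

The matrix of filters has least singular value at least $1/4$. So we can choose $\ell=\ell_{j,\beta}$ of norm at most $\operatorname{poly}(d)/\tau$ with $\langle\ell,w_1\rangle=\beta$, with $\langle\ell,w_{2j}\rangle=(3-2\beta)/\tau$, and with $\langle\ell,w_m\rangle=2/\tau$ for all other $m$. Then $\langle\ell,w_1^b\rangle=\mathbb 1[b_j\ne\beta]$, and (H3) follows.

**Without smoothing.** Let $M=2$, $q=1$, $s=d+2$ and $k=d^3$. Take $a_1=-a_2=k^{-1/2}\mathbf 1$ and $w_m=\frac12e_{m-1}+\nu_0\mathbf 1$. With $v_j=e_{j+1}$, set $w_m^b=w_m+\tau\sum_jb_jv_j$ for both filters.

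Then $P=(w_1-w_2)a_1$ does not depend on $b$. For small $\nu_0$ and $\tau$, condition (H2) holds, and the vectors defined by (8) satisfy (H3). The proof of Lemma 3 used (H4) only to place the targets in $\mathcal G$. A worst-case learner succeeds on every target, so the same reduction applies. ∎
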